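# Incremental Updating of Binary Credal Polytrees: a Square-Root Lower Bound and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2U algorithm computes exact posterior intervals on a polytree with $n$ binary variables, in linear time when the number of parents is bounded. This paper determines how far that time can be reduced when the evidence changes one node at a time. With point probabilities, $O(\log n)$ operations per change or query are known to suffice. With intervals, $\Omega(\sqrt n)$ arithmetic operations and comparisons are shown to be necessary, whatever the preprocessing. The bound is unconditional, concerns exact answers under real-valued virtual evidence, and holds on a chain with arbitrarily narrow intervals. In the same model, and for a bounded number of parents, an exact algorithm is derived that takes $n^{1/2+o(1)}$ operations per change and $O(\log^2 n)$ per query. Under the online matrix-vector conjecture, a lower bound of $n^{1/2-o(1)}$ also holds for ordinary observations and constant error, if the network may contain exponentially small probabilities.

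## 1 Introduction

A probabilistic network is usually consulted many times. Findings are entered, corrected and withdrawn, and beliefs are inspected in between. The relevant cost is then that of absorbing one change.

For point probabilities this cost is small. Pearl's updating [11] carries a change along a path of the graph, which may have linear length. Delcher, Grove, Kasif and Pearl [2] showed that a polytree can be compiled so that every change and every query takes $O(\log n)$ operations, if the numbers of parents and states are bounded. Their result was later extended to more general graphs [13].

For interval probabilities, the counterpart of Pearl's updating is the 2U algorithm of Fagiuoli and Zaffalon [3]. It is exact on binary polytrees, and its worst-case cost is at most that of Pearl's updating on the same graph with four-state variables. Subsequent work, surveyed in [9], has mainly asked whether the class of networks can be enlarged. For example, a single ternary variable makes inference NP-hard on trees [10]. For repeated use on the networks that 2U does cover, neither a sublinear exact algorithm nor a polynomial lower bound appears to be known.

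This paper provides both. Let $U$ and $Q$ be the numbers of arithmetic operations and comparisons spent on an update and on an exact query, where an update may enter any real likelihood ratio. It is proved that

$$U\,(U+Q)=\Omega(n).$$

The bound holds on every homogeneous binary chain whose transition intervals are not both points and make the child strictly more likely to be true when the parent is true. An arbitrarily small imprecision therefore raises the cost from $\log n$ to $\sqrt n$. In particular, the comparison with four-state point networks does not survive compilation.

For a bounded number of parents, the bound is attained on all binary polytrees up to a factor $n^{o(1)}$. The optimal trade-off has a jump. Updates of cost $n^{\gamma}$, with $0<\gamma<1/2$, require and permit queries of cost $n^{1-\gamma+o(1)}$, whereas updates of cost $n^{1/2+o(1)}$ permit queries of cost $O(\log^2 n)$. The algorithm rests on a structural theorem: the effect of a path of $m$ nodes on an interval message is described by $m^{1+o(1)}$ fractional-linear pieces.

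Section 2 fixes the problem and the cost model. Section 3 explains why the method for point probabilities does not carry over. Section 4 derives the algorithm. Section 5 proves the lower bound, together with a conditional one for ordinary observations and approximate answers. A small example and a discussion follow in sections 6 and 7. The structural theorem is proved in the appendix.

## 2 Definitions and Notations

The two states of a binary variable $X$ are written $x$ and $\bar x$. Logarithms have base 2.

**Definition 1** *An interval polytree is a singly connected directed acyclic graph on $n$ binary variables, with a closed interval for every probability $P[x\mid u]$, where $u$ is a joint state of the parents of $X$. The set of joint distributions obtained by choosing each probability independently in its interval is denoted by $\wp$.*

This is the model of [3]. The maximum number of parents is a constant $d$, and hidden constants may depend on it.

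The evidence $e$ assigns a nonzero vector $\lambda_X\in\mathbb R_+^2$ to each variable. The vector $(1,1)$ means no information, and $(1,0)$ and $(0,1)$ are *observations*. The vector $(\ell,1)$ is *virtual evidence* with likelihood ratio $\ell>0$, that is, the message of a dummy child [11]. The weight $P[e]$ is the expectation of $\prod_X\lambda_X(X)$, and $P[x,e]$ is its part with $X=x$.

An *update* replaces one vector $\lambda_X$. A *query* names a variable $X$ and asks for the extremes of $P[x\mid e]=P[x,e]/P[e]$ over the $P\in\wp$ with $P[e]>0$.

**Definition 2** *An arithmetic scheme is a deterministic program that serves updates and queries exactly. It keeps real numbers in a memory whose initial content may depend arbitrarily on the network. A step performs one of $+,-,\times,/$, a comparison, a copy or an output, on at most two real operands. Addresses and control flow depend on real numbers only through comparisons. The scheme has costs $U$ and $Q$, positive integers, if any sequence of $u$ updates and $q$ queries takes at most $uU+qQ$ steps, plus a term depending only on the network.*

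The operation counts of [2] and [3] are of this kind.

A *Möbius function* is a nonconstant ratio of two affine functions of one variable. Two distinct Möbius functions agree at no more than two points.

## 3 From Point Probabilities to Intervals

### 3.1 Review of the Point Case

With point probabilities, a path acts on a message by a product of $2\times2$ matrices. Four numbers therefore summarize a path of any length. If such summaries are stored in a balanced binary tree, an update changes $O(\log n)$ of them. This is the principle behind [2].

### 3.2 The Effect of Imprecision

Consider the chain $X_n\to X_{n-1}\to\dots\to X_1$, numbered in the direction in which diagnostic messages travel. Let

$$P[x_n]=\tfrac12,\qquad P[x_i\mid x_{i+1}]\in[\underline p,\overline p],\qquad P[x_i\mid \bar x_{i+1}]\in[\underline q,\overline q],\qquad \overline q<\underline p. \tag{1}$$

Let $X_i$ carry the likelihood ratio $\ell_i>0$. Denote by $\Lambda_i$ the minimum likelihood ratio that the evidence on $X_1,\dots,X_i$ gives to $X_i$. Then

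$$\Lambda_1=\ell_1,\qquad \Lambda_{i+1}=\ell_{i+1}\,g(\Lambda_i),\qquad \underline P[x_n\mid e]=\frac{\Lambda_n}{1+\Lambda_n}, \tag{2}$$

where

$$g(\Lambda)=\frac{1+p(\Lambda-1)}{1+q(\Lambda-1)},\qquad (p,q)=\begin{cases}(\underline p,\overline q)&\text{if }\Lambda\ge1,\\ (\overline p,\underline q)&\text{if }\Lambda\le1.\end{cases} \tag{3}$$

Indeed, the fraction is increasing in $\Lambda$ whenever $p>q$, so the minimum can be taken one arc at a time. This is the rule in table 1 of [3].

Unless both intervals are points, $g$ has a corner at 1, with one-sided slopes $\overline p-\underline q$ and $\underline p-\overline q$. Every node can thus add a breakpoint to the summary of a path. On a general polytree the situation is more involved, because each extreme of an outgoing message may depend on either extreme of the incoming one.

## 4 Incremental Propagation of Intervals

### 4.1 Transfer Functions of a Path

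**Definition 3** *A map is an increasing bijection of $\mathbb R$ made of finitely many Möbius pieces. Its size is the number of maximal pieces. An array is a $2\times2$ table $W=(W_{uw})$ of maps. It acts on the plane by*

$$W(a,b)=\big(\max\{W_{11}(a),W_{12}(b)\},\ \max\{W_{21}(a),W_{22}(b)\}\big).$$

*The product of two arrays, corresponding to the composition of their actions, is $(GF)_{uw}=\max_v G_{uv}\circ F_{vw}$. A layer is an array whose entries have size at most a fixed constant.*

For two maps of total size $s$, $O(s)$ points cut the line into open intervals on which both maps are Möbius and their difference has constant sign. Their maximum and their composition have size $O(s)$.

Repeated halving, as in Gusfield's bound for parametric paths [7], therefore shows that a product of $m$ layers has size $m^{O(1)}$. That argument loses a constant factor at each level, which is too much for a matching algorithm. The following theorem removes the loss in the exponent. Write

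$$\eta(m)=2^{O(\sqrt{\log m\,\log\log m})}=m^{o(1)}.$$

**Theorem 4** *Every entry of a product of $m$ layers has size at most $m\,\eta(m)$.*

The product can also be computed in $m\,\eta(m)$ steps. Compute its two halves recursively, combine their sorted lists of pieces in linear time, and join equal neighbouring pieces. Theorem 4 applies to every partial product. Each breakpoint is a root of a polynomial of degree at most two with computed coefficients. Two such roots can be compared in $O(1)$ steps, so square roots are not needed.

### 4.2 Derivation of the Algorithm

#### 4.2.1 Messages

The network is first rewritten as an undirected tree whose edges carry a binary index. Each variable $X$ contributes:

- a vertex holding the finitely many conditional tables of $X$ whose entries are at the ends of their intervals;
- a leaf holding $\lambda_X$;
- a tree of vertices of degree at most three, which forces all occurrences of $X$ to agree.

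The result has $O(n)$ vertices and bounded degree.

Consider a directed edge. Choosing one table at every vertex behind it and summing over the internal indices gives a vector in $\mathbb R^2_+$. The *message* on the edge is the convex cone generated by these vectors. It has at most two generators.

By multilinearity, the message leaving a vertex is generated by applying its tables to the generators of the entering messages. This takes $O(1)$ steps, and amounts to 2U in homogeneous coordinates.

Again by multilinearity, each vector $(P[x,e],P[\bar x,e])$ with $P\in\wp$ is a convex combination of those obtained from extreme tables. A query on $X$ is therefore answered by taking the generators of the message entering the leaf $\lambda_X$, multiplying them componentwise by $\lambda_X$, and normalizing the nonzero results.

#### 4.2.2 Summaries

A *cluster* is a connected set of vertices with at most two boundary edges. A cluster with one boundary edge is summarized by its outgoing message.

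Consider a cluster with $m$ vertices and two boundary edges, and fix a direction between them. Compute the messages entering the connecting path from the side. Each vertex of the path then acts by $O(1)$ alternative nonnegative $2\times2$ matrices. The image of an incoming generator is the cone spanned by its images under all products of such matrices.

Write the generator as $(1+t,1-t)$ with $t\in[-1,1]$. The images for $t=\pm1$ are computed directly and stored. For $|t|<1$ there are two kinds of products.

A singular product sends all positive vectors to the same ray, or to zero. The singular products thus contribute a cone independent of $t$. It is found in $O(m)$ steps by propagating two cones from $t=0$, one for products that already contain a singular factor and one for the others.

The invertible products exist only if every vertex of the path has an invertible matrix. Each such matrix induces a monotone Möbius function $f:[-1,1]\to[-1,1]$. Associate a layer with the vertex as follows.

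- If $f$ increases, put $f(t)$ in entry 11 and $-f(-t)$ in entry 22.
- If $f$ decreases, put $f(-t)$ in entry 12 and $-f(t)$ in entry 21.
- Extend these functions with slope 1 outside $[-1,1]$, add the function $t-3$ to every entry, and take the maximum within each entry.

If the vertex turns the interval $[\underline t,\overline t]$ into an interval with extremes $\underline t',\overline t'$, the layer sends $(\overline t,-\underline t)$ to $(\overline t',-\underline t')$. The filler $t-3$ is never selected on such arguments. Hence, if $W$ is the product of the layers, $W(t,-t)$ gives both extremes over all invertible products.

The summary consists of $W$ and the three stored cones, for each direction. By section 4.1 it is built in $m\,\eta(m)$ steps. A message is passed through it by binary search in $O(\log 2m)$ steps.

#### 4.2.3 Decomposition of the Tree

The decomposition is a standard one, in the manner of Frederickson [6].

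From a cluster with $m$ vertices, remove a vertex whose removal leaves components of size at most $m/2$. If there are two boundary edges, also remove the vertex nearest to it on the path joining them. The remaining $O(1)$ components are clusters. Starting from the whole tree, this gives a hierarchy of depth $O(\log n)$.

Fix a threshold $B$, and keep summaries for the clusters of size at most $B$. An update rebuilds the summaries of those containing the modified leaf. Their sizes decrease geometrically, so the cost is at most $B\,\eta(n)$.

There are $O(n/B)$ larger clusters, because those with size in $(2^iB,2^{i+1}B]$ are disjoint. The vertices removed from them, together with the maximal summarized clusters, form a *reduced tree* with $O(n/B)$ elements. All its messages are computed in $O((n/B)\log n)$ steps.

Given the messages entering a summarized cluster, those between its $O(1)$ parts take $O(\log n)$ steps. A query therefore descends from the reduced tree to its leaf in $O(\log^2 n)$ steps.

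### 4.3 The Resulting Bounds

The reduced tree can be processed either at every query or at every update. In the second case, take $B=\lceil\sqrt n\rceil$. This proves the following.

**Theorem 5** *Every interval polytree with a bounded number of parents has arithmetic schemes with $n\,\eta(n)$ preprocessing steps and the following worst-case costs:*

1. *$U=B\,\eta(n)$ and $Q=O((n/B)\log n+\log^2n)$, for any $1\le B\le n$;*
2. *$U=\sqrt n\,\eta(n)$ and $Q=O(\log^2 n)$.*

Intervals containing 0 or 1 are allowed. Replacing an interval of the network costs the same as an update, since it also modifies one vertex.

## 5 Computational Complexity

### 5.1 An Unconditional Lower Bound

**Theorem 6** *Consider any chain (1) whose two intervals are not both points. Every arithmetic scheme that accepts real-valued virtual evidence on it satisfies*

$$U(U+Q)\ge n/252.$$

*This holds even if only the lower probability of $x_n$ is queried.*

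The proof counts algebraically independent numbers, a classical method for computations with preprocessing [1,15]. Lower bounds for other dynamic algebraic problems are given in [5]. The point here is that a short sequence of operations exposes the position of almost every corner of the chain.

**PROOF.** Let $R$ and $C$ be positive integers with $R(C+2)<n$.

*The evidence.* Regard each $\Lambda_i$ as a function of $y=\ell_1$. It is continuous and strictly increasing. Call $y=2,3,\dots,3C+4$ the *probes*. They form $C+1$ consecutive groups of three.

After $X_1$, mark off $R$ consecutive *rows*. Each consists of $C$ *bend nodes* followed by two *control nodes*. For row $r$, let $a_r(y)$ be the value of $\Lambda$ at the node preceding the row, and let $b_r(y)$ be its value at the first control node.

Choose the likelihood ratios in the order of the chain.

- At the $c$-th bend node of row $r$, pick a number $\theta_{rc}$ strictly between $a_r(3c+1)$ and $a_r(3c+2)$. Choose the ratio so that $\Lambda=1$ at this node when $a_r=\theta_{rc}$.
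- At each control node, and at each node after the last row, choose a rational ratio so large that $\Lambda>1$ for all probes.

Each $\theta_{rc}$ is free in an open interval. The $RC$ numbers can therefore be taken algebraically independent over $K_0=\mathbb Q(\underline p,\overline p,\underline q,\overline q)$.

On the range of the probes, $b_r$ is a piecewise Möbius function of $a_r$, with breakpoints $\theta_{r1},\dots,\theta_{rC}$. Adjacent pieces are distinct, since exactly one factor of the composition has a corner at each breakpoint. Each piece contains three probes.

*A round.* Let $s^*\in\mathbb Q^{2R}$ be the vector of control ratios just chosen. A *round with input $s$* first sets the control ratios to $s$. Then, for each probe $y$, it sets $\ell_1=y$ and queries $X_n$.

At $s^*$, no probe gives $\Lambda_i=1$ at any node. Hence, on a neighbourhood $\mathcal N$ of $s^*$, the correct answers $A_y(s)$ are rational functions of $s$ with nonvanishing denominators.

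Fix any state of the scheme at the start of a round. Suppose that the round takes at most $T$ steps for every $s\in\mathcal N$. It is claimed that

$$T\ge RC/2. \tag{4}$$

There are finitely many possible sequences of outcomes of the comparisons. One of them occurs on a subset of $\mathcal N$ that is not contained in the zero set of a nonzero polynomial. On this subset the scheme executes a fixed sequence of steps. It reads at most $2T$ real numbers that were present, in memory or in the program, at the start of the round. Let $K$ be the field they generate over $K_0$.

The outputs are elements of $K(s)$ and agree with the $A_y$ on that subset. Hence $A_y\in K(s)$. As $s^*$ is rational, all partial derivatives of $A_y$ at $s^*$ belong to $K$.

*Recovering the corners.* Let $\sigma$ and $\sigma'$ be the two control ratios of row $r$. The value $b_r$ is proportional to $\sigma$. The answer depends on $\sigma$ and $\sigma'$ only through $\sigma' g(b_r)$, and has a positive derivative with respect to that quantity. Therefore

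$$\frac{\sigma\,\partial A_y/\partial\sigma}{\sigma'\,\partial A_y/\partial\sigma'}=\frac{b_r\,g'(b_r)}{g(b_r)}=\frac{(\underline p-\overline q)\,b_r}{(1-\underline p+\underline p\,b_r)(1-\overline q+\overline q\,b_r)}.$$

The right side is constant in $b_r$ only if $\underline p=1$ and $\overline q=0$, in which case both intervals would be points. So, at $s^*$, every $b_r(y)$ is algebraic over $K$. The same holds for every $a_r(y)$, because $a_1=y$ and $a_{r+1}=\sigma'g(b_r)$.

A Möbius function is determined by three of its values. Every piece of the function $a_r\mapsto b_r$ can thus be written with coefficients algebraic over $K$. The number $\theta_{rc}$ is a point where two distinct pieces agree, so it is algebraic over $K$ too. The transcendence degree of $K$ over $K_0$ is therefore at least $RC$. It is at most $2T$, which proves (4).

*The costs.* Since (4) holds from every starting state, there are arbitrarily long sequences of rounds each taking at least $RC/2$ steps. A round has $2R+3C+3$ updates and $3C+3$ queries. Hence

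$$RC/2\le 2RU+6C(U+Q).$$

For $C=10U$ and $R=21(U+Q)$, this reads $105\le102$. These values must therefore violate $R(C+2)<n$, and so $n\le R(C+2)\le252\,U(U+Q)$. ∎

Theorems 5 and 6 together give the trade-off stated in the introduction.

### 5.2 Observations and Approximate Answers

Theorem 6 uses real inputs and exact outputs. Both can be dropped at the price of a hypothesis.

In the online matrix-vector problem, an $N\times N$ Boolean matrix is given and $N$ Boolean vectors arrive one by one. Each Boolean product must be returned before the next vector is seen. The *OMv conjecture* [8] states that no algorithm with error probability at most $1/3$ does this in total time $O(N^{3-\varepsilon})$, for any $\varepsilon>0$. The machine is a RAM with words of logarithmic length.

**Theorem 7** *Assume the OMv conjecture and let $\varepsilon>0$. No algorithm with polynomial preprocessing and $O(n^{1/2-\varepsilon})$ time per operation returns each queried lower probability within $0.4$ with probability at least $2/3$. This holds even if every node has at most one parent, only the root is queried, and updates only enter or withdraw observations. The interval endpoints used are $0$ and numbers $2^{-k}$ with $k\le n^{O(1)}$, stored by their exponents.*

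**PROOF.** Let $M$ be an $m\times m$ Boolean matrix. Let $h$ be the least even integer with $h\ge\max\{20,\,1+2\log m\}$, and put $D=7mh$.

*Bends.* Take chain (1) with $[\underline p,\overline p]=[\frac12,1]$ and $\underline q=\overline q=0$. The $h$-th iterate of (3) is $g^h(\Lambda)=\min\{\Lambda,\,1+2^{-h}(\Lambda-1)\}$. Define the *bend at level $\vartheta$* as

$$\kappa(\xi)=\vartheta+\log g^h(2^{\xi-\vartheta}).$$

It satisfies $\xi-h\le\kappa(\xi)\le\min\{\xi,\log(2^\vartheta+2^{\xi-h})\}$, and

$$\begin{aligned}&\kappa(\xi)=\xi&&\text{if }\xi\le\vartheta,\\ &\kappa(\xi)\le\xi-h+1&&\text{if }\xi\ge\vartheta+h,\\ &\kappa(\xi)\le\xi-h+2^{1-h}&&\text{if }\xi\ge\vartheta+2h.\end{aligned}\tag{5}$$

Given $u\in\{0,1\}^m$, compose $m^2$ bends $(r,j)$ in lexicographic order, at the levels

$$\vartheta_{rj}=\nu_{rj}+3h-2hM_{rj}-2hu_r,\qquad \nu_{rj}=jD-hr(j-1).$$

*Testing a column.* To test column $c$, start from $\xi=cD$. At any stage, the *nominal value* of column $c$ is $cD$ minus $h$ times the number of bends with $j<c$ already applied. It equals $\nu_{rc}$ just before bend $(r,c)$, and $\nu_{mc}$ at the end. The nominal values of consecutive columns always differ by at least $D-mh$.

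Let $\delta$ be the actual value minus the nominal one. By induction, $-mh\le\delta\le1$, because (5) gives the following.

- A bend with $j>c$ has $\xi\le\vartheta$ and leaves $\delta$ unchanged.
- A bend with $j<c$ has $\xi\ge\vartheta+2h$ and raises $\delta$ by an amount in $[0,2^{1-h}]$. These amounts total at most 1.
- Each of the $m$ bends with $j=c$ lowers $\delta$ by an amount in $[0,h]$.

If $u_rM_{rc}=0$, then $\vartheta_{rc}\ge\nu_{rc}+h$ and bend $(r,c)$ does nothing. At the first $r$ with $u_rM_{rc}=1$, one has $\delta\ge0$ and $\vartheta_{rc}=\nu_{rc}-h$, so $\delta$ drops by at least $h-1$. Thus the final $\delta$ is at most $2-h$ if $\bigvee_r u_rM_{rc}=1$, and at least 0 otherwise.

*The network.* Give $h$ consecutive arcs of the chain to each bend. Use the following likelihood ratios, and ratio 1 elsewhere:

- $2^{cD-\vartheta_{11}}$ at $X_1$;
- $2^{\vartheta-\vartheta'}$ at the node between consecutive bends of levels $\vartheta$ and $\vartheta'$;
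- $2^{\vartheta_{mm}-\nu_{mc}+h/2}$ at the root.

By (2), the root has $\Lambda=2^{\delta+h/2}$. Its lower probability is below $0.01$ if $\bigvee_r u_rM_{rc}=1$, and above $0.99$ otherwise.

Each exponent is a sum of a fixed term and possibly terms depending on one $u_r$ or on $c$. Each $u_r$ occurs at two nodes, and so does $c$. For every possible value $k$ of every term, attach a leaf whose observation has likelihood ratio $2^k$, using the point probabilities $1/2$ and $2^{-1-|k|}$. An unobserved leaf has no effect.

The resulting tree has $n=O(m^2\log m)$ nodes. The product of $u$ and $M$ is obtained with $O(m)$ updates and $m$ queries.

*The contradiction.* Suppose the algorithm exists, with $\varepsilon<1/2$, and let the construction and preprocessing take time $O(m^\alpha)$ with $\alpha\ge2$. Cut an $N\times N$ matrix into blocks of side $m=\lceil N^{1/(2\alpha)}\rceil$. Run $O(\log N)$ independent copies for each block and take majorities. Up to logarithmic factors, preprocessing takes $O(N^{2.5})$ and the $N$ products take $O(N^3m^{-2\varepsilon})$. This contradicts the conjecture. ∎

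## 6 A Numerical Example

Take chain (1) with four nodes, $[\underline p,\overline p]=[\frac12,1]$ and $\underline q=\overline q=0$. Then $g(\Lambda)=\min\{\Lambda,(1+\Lambda)/2\}$. Let $\ell_1=y$, $\ell_3=1/2$ and $\ell_4=1$. Table 1 gives the summary $y\mapsto\Lambda_4$ for two values of $\ell_2$.

**Table 1.** A summary before and after one update

| $y$, for $\ell_2=1/2$ | $\Lambda_4$ | $y$, for $\ell_2=1/4$ | $\Lambda_4$ |
|---|---|---|---|
| $(0,1]$ | $y/4$ | $(0,1]$ | $y/8$ |
| $[1,3]$ | $(1+y)/8$ | $[1,7]$ | $(1+y)/16$ |
| $[3,11]$ | $(5+y)/16$ | $[7,23]$ | $(9+y)/32$ |
| $[11,\infty)$ | $(21+y)/32$ | $[23,\infty)$ | $(41+y)/64$ |

For $y=7$ and $\ell_2=1/2$, one look-up gives $\Lambda_4=3/4$ and $\underline P[x_4\mid e]=3/7$. After the update the answer is $1/3$, and every piece of the summary has changed. Long summaries are quick to cross and slow to repair. Theorem 6 shows that no arithmetic scheme escapes this conflict.

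## 7 Discussion

For a single propagation on a binary polytree with a bounded number of parents, intervals cost only a constant factor more than point probabilities [3]. For repeated exact use in the arithmetic model, the two costs are $n^{1/2+o(1)}$ and $O(\log n)$. The linear time of 2U can be reduced to about its square root, and no further.

Three limits of the results should be noted.

- Theorem 5 counts arithmetic operations, as [2] and [3] do. It makes no claim about bit complexity or rounding errors.
- The unconditional bound needs real-valued evidence and exact answers. The bound for observations and constant error is conditional, and it uses exponentially small probabilities.
- A factor $\eta(n)$ separates theorems 5 and 6. Its super-polylogarithmic part comes only from lemma 3 below. Whether it can be replaced by a power of $\log n$ is left open.

## 8 Appendix

Theorem 4 is proved by first studying how the two coordinates are related to each other. For an array $W$, define the maps

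$$\Phi_w=W_{2w}\circ W_{1w}^{-1},\qquad \Psi_u=W_{u2}^{-1}\circ W_{u1}\qquad(u,w=1,2).$$

The graph of $\Phi_w$ consists of the outputs determined by input $w$ alone. The graph of $\Psi_u$ consists of the inputs at which the two terms of output $u$ tie. A superscript indicates the array when needed.

Let $\mathrm{In}(W)$ be the set of points strictly between the graphs of $\Psi_1$ and $\Psi_2$. Let $\mathrm{Out}(W)$ be the set strictly between those of $\Phi_1$ and $\Phi_2$.

**Lemma 1**

1. *$W$ sends $\mathrm{In}(W)$ homeomorphically onto $\mathrm{Out}(W)$. It acts there as $(W_{11}(a),W_{22}(b))$ where $\Psi_2(a)<\Psi_1(a)$, and as $(W_{12}(b),W_{21}(a))$ where $\Psi_1(a)<\Psi_2(a)$. Every other point is sent to the graph of $\Phi_1$ or $\Phi_2$.*
2. *$z\in\mathrm{In}(GF)$ if and only if $z\in\mathrm{In}(F)$ and $F(z)\in\mathrm{In}(G)$.*
3. *$W$ sends the graph of $\Psi_1$ onto that of $\max(\Phi_1,\Phi_2)$, and the graph of $\Psi_2$ onto that of $\min(\Phi_1,\Phi_2)$.*

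**PROOF.** Output $u$ equals $W_{u1}(a)$ when $b\le\Psi_u(a)$, and $W_{u2}(b)$ when $b\ge\Psi_u(a)$. This gives the formulas and the last sentence of part 1. Write $(a',b')$ for the image. The first formula turns $\Psi_2(a)<b<\Psi_1(a)$ into the equivalent condition $\Phi_1(a')<b'<\Phi_2(a')$. The second turns $\Psi_1(a)<b<\Psi_2(a)$ into $\Phi_2(a')<b'<\Phi_1(a')$.

At a point outside $\mathrm{In}(W)$, one coordinate can be decreased without changing the image. So $\mathrm{In}(W)$ is exactly the set where $W$ is locally injective, and $W$ is a local homeomorphism there. Part 2 follows.

On the graph of $\Psi_1$, one has $a'=W_{11}(a)=W_{12}(b)$, hence $b'=\max_w\Phi_w(a')$. On that of $\Psi_2$, similarly, $a'=\max_w\Phi_w^{-1}(b')$. This gives part 3. ∎

A *trajectory* through a product of layers is obtained by moving a point increasingly along the graph of a map and recording its image after each layer. All its coordinates are continuous and strictly increasing in the time $t$.

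A *box map* is a transformation $(a,b)\mapsto(f(a),f'(b))$ or $(a,b)\mapsto(f'(b),f(a))$ of a product of open intervals, on which $f$ and $f'$ are continuous increasing Möbius functions. It sends graphs of Möbius functions to graphs of Möbius functions. The first kind preserves the upper and lower sides of an increasing curve, and the second exchanges them.

**Lemma 2** *For a trajectory through $m$ layers, $O(m)$ instants cut time into open intervals, called epochs, with the following property. During an epoch, the input of each layer $F$ stays in the domain of one box map, and $F$ agrees with this box map on the closure of $\mathrm{In}(F)$ within that domain.*

**PROOF.** Cut the input plane of $F$ by $O(1)$ horizontal and vertical lines, so that in each open box the four entries are Möbius and $\Psi_1-\Psi_2$ has constant sign. Lemma 1 supplies the box map. Where the sign is zero, either formula can be used. The trajectory crosses each line once. ∎

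Let $S(W)=\{t:\Phi_1(t)\ne\Phi_2(t)\}$, an open set. Consider a finite set of points cutting the line into open intervals of two kinds: those disjoint from $S(W)$, and *live* intervals, which lie in $S(W)$ and on which $\Phi_1$ and $\Phi_2$ are Möbius. Let $\zeta(m)$ be the least number of points that suffices for every product of at most $m$ layers.

The next proof uses Szemerédi's bound on Davenport–Schinzel sequences [14], in the way customary for envelopes [12]. If a sequence on $N$ symbols has no two equal neighbours and no alternating subsequence $A,B,A,B,\dots$ of length 8, its length is $O(N\log^*N)$. Only the weaker bound $O(N\log 2N)$ is needed.

**Lemma 3** *$\zeta(m)\le m\,\eta(m)$.*

**PROOF.** Write $W=F^k\cdots F^1$, where each block $F^j$ has at most $m/k$ layers. The graphs of $\Phi^{F^j}_1$ and $\Phi^{F^j}_2$ over the live intervals of $F^j$ are called *arcs*. Each arc has $\mathrm{Out}(F^j)$ on one side, its *inner side*. Fix an order on all the arcs.

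Put $\Phi^+=\max(\Phi_1^W,\Phi_2^W)$. Take the trajectory that starts on the graph of $\Psi_1^W$, and let $z^j(t)$ be its position after block $j$. By lemma 1, time can be chosen so that $z^k(t)=(t,\Phi^+(t))$.

*Labels.* Let $t\in S(W)$ belong to an epoch. For small $\epsilon>0$, the point $z^k(t)-(0,\epsilon)$ lies in $\mathrm{Out}(W)$. By the formulas of lemma 1, its preimage in $\mathrm{In}(W)$ tends to $z^0(t)$ as $\epsilon\to0$. By part 2 of that lemma, this preimage passes through the set $\mathrm{In}$ of every layer and every block.

Consequently, at time $t$ every layer acts by its box map, and each $z^j(t)$ lies in the closure of $\mathrm{Out}(F^j)$. Since $z^0(t)\notin\mathrm{In}(W)$, some $z^j(t)$ lies outside $\mathrm{Out}(F^j)$, hence on an arc or at an end of one. Discard the finitely many times at which an end is met. Label every remaining $t\in S(W)$ by the first arc that the trajectory meets at time $t$, in the fixed order.

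*An envelope property.* Suppose an arc $A$ of block $j$ labels two times $t<t'$ of one epoch. The box maps carry the rectangle with corners $z^j(t),z^j(t')$ onto the rectangle with corners $z^k(t),z^k(t')$. They carry the part of $A$ in it onto the graph of a Möbius function $\hat A$, continuous on $[t,t']$. This function depends only on $A$ and the epoch.

The inner side of $A$ goes to the lower side of $\hat A$, because the points $z^k(t)-(0,\epsilon)$ come from $\mathrm{Out}(F^j)$. For $s\in S(W)\cap[t,t']$, the point $z^j(s)$ lies in the rectangle, on $A$ or on its inner side. Hence

$$\Phi^+(s)\le\hat A(s),\quad\text{with equality exactly when }z^j(s)\in A. \tag{6}$$

*No long alternation.* Suppose two labels $A$ and $B$ alternate at times $t_1<\dots<t_8$ of one epoch, and let $A$ be the earlier in the order. Property (6) holds for both on $[t_2,t_7]$.

At the times of this interval labelled $A$, one has $\hat A\le\hat B$. At those labelled $B$, one has $\hat B<\hat A$, since equality would have given the label $A$. Thus $\hat A$ and $\hat B$ are distinct, yet they agree somewhere in each of $[t_2,t_3]$, $[t_4,t_5]$ and $[t_6,t_7]$. This is impossible.

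*Counting.* An epoch using $N$ labels therefore has $O(N\log 2N)$ maximal runs of equal labels. The halving bound of section 4.1 gives $N\le m^{O(1)}$.

The abscissa of $z^j(t)$ increases. So the number of pairs formed by an epoch and a live interval of $F^j$ visited in it is $O(\zeta(m/k)+m)$. Summing over the blocks, the total number of runs is

$$O\big(k\,(\zeta(m/k)+m)\log m\big). \tag{7}$$

Cut the line at the ends of the runs and epochs. On each resulting interval, $\Phi^+$ agrees on $S(W)$ with one Möbius function; the discarded times are covered by continuity.

The same argument applies to $\min(\Phi_1^W,\Phi_2^W)$, starting from $\Psi_2^W$ and exchanging above and below. Overlay the two partitions. On an interval meeting $S(W)$, the two Möbius functions are distinct, and they agree at every boundary point of $S(W)$ inside it. At most two further cuts per interval therefore give a partition of the required kind. Hence (7) bounds $\zeta(m)$.

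With $\rho(m)=\zeta(m)/m$, this reads $\rho(m)\le O(\log m)\,(\rho(m/k)+k)$. Take $k=2^{\lceil\sqrt{\log m\log\log m}\,\rceil}$ and round $m$ up to a power of $k$, which costs a factor of at most $k$. The recursion has $O(\sqrt{\log m/\log\log m})$ levels, and so $\rho(m)\le\eta(m)$. ∎

**Lemma 4** *For a product of $m$ layers, the maps $\Phi_w$ and $\Psi_u$ have size at most $m\,\eta(m)$.*

**PROOF.** A *cover* of a map is a partition of the line, up to finitely many points, into intervals, each with a list of Möbius functions. At every point of an interval, the map must agree with some member of its list.

Covers of $\Phi_w$ are built recursively. Split $W=GF$ into halves, and take the trajectory through $G$ that starts on the graph of $\Phi_w^F$. Its output traces the graph of $\Phi_w^W$. Cut time at:

- the ends of the epochs;
- the times when the input abscissa crosses a cut of the cover of $\Phi_w^F$;
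- the times when the output abscissa crosses a cut of the cover of $\Phi_1^G$, or of the partition that lemma 3 gives for $G$.

Consider one resulting interval. If the output abscissa is outside $S(G)$, the output lies on the graph of $\Phi_1^G$ by lemma 1. The current list of $\Phi_1^G$ can be used.

Otherwise the output abscissa stays in a live interval of $G$. The output then lies on one of two Möbius graphs, or in $\mathrm{Out}(G)$. In the last case every layer of $G$ acts by its box map. So it is enough to list these two functions, together with the images under the box maps of the current list of $\Phi_w^F$.

The lists grow by at most two per level, and thus have length $O(\log m)$. The number $\chi(m)$ of intervals satisfies

$$\chi(m)\le2\chi(\lceil m/2\rceil)+\zeta(m)+O(m),$$

so $\chi(m)\le m\,\eta(m)$. Within an interval, a continuous map can pass between distinct members of its list only where they agree. There are $O(\log^2m)$ such points. This proves the bound for $\Phi_w$.

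For $\Psi_u$, define $W^*_{wu}(t)=-W_{uw}^{-1}(-t)$. The inverse of a maximum of maps is the minimum of their inverses, so $(GF)^*=F^*G^*$. Hence $W^*$ is a product of $m$ layers too, and $\Psi_u^W(t)=-\Phi_u^{W^*}(-t)$. ∎

**Proof of Theorem 4.** Halve the product $W$ recursively, down to single layers. Assign a finite *exceptional set* to every entry $V_{uw}$ of every block $V$ in this recursion.

For a layer, it is the set of breakpoints of the entry. For $V=GF$, it is the set of $t$ at which the sign of

$$G_{u1}(F_{1w}(t))-G_{u2}(F_{2w}(t))$$

is not locally constant. This sign is that of $\Psi_u^G-\Phi_w^F$ at the point $F_{1w}(t)$. By lemma 4, a block of $m'$ layers has at most $m'\eta(m')$ exceptional values. The total over all blocks is at most $m\,\eta(m)$.

Fix a column $w_0$. For each initial segment of layers, evaluate column $w_0$ of its product at $t$. Before the first layer, use the single value $t$ in position $w_0$. This gives every block $V$ input values $\alpha_w(t)$ and output values $\beta_u(t)$, with $V_{uw}(\alpha_w)\le\beta_u$. Call the entry $V_{uw}$ *tight* at $t$ when equality holds.

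Call $t$ *critical* if, for some block, $\alpha_w(t)$ is exceptional for some entry $V_{uw}$. Since $\alpha_w$ is strictly increasing, each exceptional value makes at most one time critical. (Monotonicity is used in the same way for time-dependent shortest paths [4].) There are thus at most $m\,\eta(m)$ critical times.

Let $t$ be noncritical. It is shown by induction that every tight entry $V_{uw}$ is Möbius near $\alpha_w(t)$. For a layer this is immediate.

For $V=GF$, the sign above is locally constant. Hence $V_{uw}=G_{uv}\circ F_{vw}$ near $\alpha_w(t)$, for one index $v$. Let $\gamma_v$ be the value in position $v$ between $F$ and $G$. Then

$$\beta_u=G_{uv}(F_{vw}(\alpha_w))\le G_{uv}(\gamma_v)\le\beta_u.$$

As $G_{uv}$ is strictly increasing, both $F_{vw}$ and $G_{uv}$ are tight. By induction both are locally Möbius, and so is their composition.

The entries $W_{uw_0}$ of the whole product are always tight. All their breakpoints are therefore critical times. ∎
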